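# Incentivizing Exploration with Heterogeneous Utilities under a Hard Budget

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

We determine how much money a principal must set aside to make heterogeneous, myopic agents explore. The model is that of the manuscript [1]. Each of $N$ arms has an unknown vector of $m$ attributes, which agents estimate by averaging public observations. An agent weights the attributes by a private preference vector $\theta$, adds any payment on offer, and takes the arm with the highest total.

The main result of [1] is a policy with expected payment $O(N^2)$ and expected regret $O(N^2m+Mm^2\log^2T)$. It assumes a margin condition with constant $M$, bounded preferences, and that every arm is best for a fraction at least $p>0$ of the agents. The payment bound holds only on average, and a single run can be arbitrarily expensive. A review site that funds its coupons from a fixed account needs a *hard* budget, one that holds on every sample path.

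We show that the hard budget is governed by the agents with the weakest preferences. Let $Q(q)$ be the $q$-quantile of the Euclidean norm $|\theta|$, and put

$$\Psi(\tau,T)=\int_\tau^T Q(1/t)\,\frac{dt}{t},\qquad \Psi(T)=\Psi(2,T).$$

Here and below, $\int_\tau^T$ is zero when $T\le\tau$. Suppose that preferences are nonnegative, as in [1], or that $N\ge m+2$. We prove three things.

1. **The budget–regret frontier.** The least hard budget that allows regret $\rho\gtrsim\log T$ by time $T$ is $\Psi(\rho,T)$, up to instance-dependent constant factors in the budget and in $\rho$. This holds for almost every instance, without the three assumptions of [1]. For nonnegative preferences it also holds for every instance that satisfies them (Corollary 2).

2. **The sufficient budget curves.** A single policy can respect a positive nondecreasing budget $B(T)$ at all times, with polylogarithmic regret at almost every instance, if and only if $\Psi(\infty)<\infty$ or $B(T)/\Psi(T)\to\infty$ (Corollaries 1 and 3). In the first case every positive budget suffices forever. That case includes uniform preferences on a cube and Gaussian preferences.

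3. **Optimal regret within these budgets.** Under the assumptions of [1], our policy keeps the expected total payment finite and lowers the regret to $O(\log T)$. At almost every such instance the regret is $(\Gamma+o(1))\log T$ for an explicit $\Gamma$. If the support of the preferences contains the origin, this holds at almost every instance without those assumptions. Even a principal who sees the preferences and dictates the choices can beat $\Gamma$ only on a null set of instances (Theorem 4).

The table gives the order of the least hard budget for regret $K\log T$, where $K$ is a large constant.

| Preferences | Hard budget |
|---|---|
| $\lvert\theta\rvert$ bounded away from $0$ | $\log T$ |
| $P(\lvert\theta\rvert\le x)=\exp(1-x^{-b})$ on $(0,1]$, $b>1$ | $(\log T)^{1-1/b}$ |
| The same with $b=1$ | $\log\log T$ |
| Uniform on $[0,W]^m$ | $(\log T)^{-1/m}$ |

Earlier work divides according to whether the principal can pay. With payments, the closest work is [1] and the published treatment of its model by Chen, Frazier and Kempe [2]. The latter obtains regret $O(Ne^{2/p}+N\log^3T)$ with expected payments $O(N^2e^{2/p})$. We borrow from Section 3.4 of [1] the idea of pricing an arm to attract only a small fraction of agents. Frazier et al. [3] introduced paid exploration in a discounted Bayesian model, and Han et al. [4] let agents differ in how cheaply money moves them. Wang and Huang [5] prove logarithmic upper and lower bounds on expected payments for identical agents. Agrawal and Tulabandhula [6] study payments in contextual bandits.

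Without payments, a principal can induce exploration by controlling information [7, 8]. When contexts are observed and actions are chosen directly, regret of order $\log T$ is known under margin and diversity conditions [9, 10]. The optimal constant is known for finitely many contexts [11]. Our regret analysis uses the link between greedy decisions and the curvature of a support function, as in [12]. Our lower bounds use a change of measure in the style of Lai and Robbins [13] and a local Bayes argument in the style of Hájek and Le Cam. The almost-everywhere form of Theorem 4 is modeled on Rissanen's theorem [14].

Section 2 sets up the model. Section 3 gives the policy and its guarantees, and Section 4 proves the matching lower bounds.

## 2 Problem Setting

An *instance* is a vector $u=(u_1,\dots,u_N)\in\mathbb R^{Nm}$, with $N\ge2$. "Almost every instance" refers to Lebesgue measure. Preferences $\theta_1,\theta_2,\dots$ are drawn independently from a known distribution $F$ on $\mathbb R^m$ and are hidden from the principal. We assume throughout that $P(\theta=0)=0$ and $E|\theta|<\infty$. We write

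$$\Theta=\operatorname{supp}F\setminus\{0\},\qquad Q(q)=\min\{x:P(|\theta|\le x)\ge q\}>0\quad(0<q<1).$$

A pull of arm $i$ publicly reveals an independent $\mathcal N(u_i,\sigma^2I_m)$ vector, and each arm starts with one observation. Before step $t$, arm $i$ has $n_{i,t}\le t$ observations, with average $u_{i,t}$. The principal offers payments $c_{i,t}\ge0$. The agent pulls an arm $A_t$ maximizing $\theta_t\cdot u_{i,t}+c_{i,t}$, and ties go to the larger payment.

Define the true and estimated gaps

$$g_i(\theta)=\max_j\theta\cdot(u_j-u_i),\qquad g_{i,t}(\theta)=\max_j\theta\cdot(u_{j,t}-u_{i,t}).$$

The cumulative regret and payment are $R(T)=\sum_{t\le T}g_{A_t}(\theta_t)$ and $C(T)=\sum_{t\le T}c_{A_t,t}$. Because payments are nonnegative, the agent's choice implies

$$c_{A_t,t}\ge g_{A_t,t}(\theta_t).\tag{1}$$

A policy *respects* a budget $B(\cdot)$ if $C(T)\le B(T)$ for all $T$ on every sample path.

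We regard the observations of each arm as drawn in advance into a *table*. Let $e_i(n)$ be the average of the first $n$ entries of table $i$, minus $u_i$. Put $e_{i,t}=e_i(n_{i,t})$ and $D=\max_{i,j}|u_i-u_j|$.

## 3 Algorithm and Upper Bound

Our policy waits until an arm has been neglected for a long time. It then offers a payment aimed at the weakest agent likely to arrive during a wait of that length. It never reads the observations.

### 3.1 Our Algorithm

The parameters are a number $\tau\ge2$ and a nondecreasing function $\lambda:[0,\infty)\to(0,\infty)$ with $\lambda(x)=O(x)$ as $x\to\infty$. Define $s_n$ and the waiting times $w_{n,k}$ by

$$\int_0^{s_n}\lambda(x)\,dx=n,\qquad w_{n,k}=\tau\exp(8^ks_n)\quad(k=0,1,\dots).$$

Then $s_n/n\to1/\lambda(\infty)$, and

$$\#\{n:s_n\le x\}=O(1+x^2).\tag{2}$$

The *idle time* of an arm at step $t$ is $t$ minus the time of its last pull, where the initial observation counts as a pull at time $0$. An arm with $n$ observations is *due* if its idle time is at least $w_{n,0}$.

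**Algorithm 1.** At each step $t$:

1. Draw an arm $I_t$ uniformly at random. Let $n$ be its number of observations and $w$ its idle time.
2. If it is due, offer for it the payment $\max\{4^kQ(1/w_{n,k}):w_{n,k}\le w\}$.
3. Make no other offer.

### 3.2 Assumptions

For comparison, we record the assumptions of [1], the first in a slightly weaker form. We use them only where stated. Let $p_i$ be the probability that $i$ is the unique best arm.

**Assumption 1.** For all $y>0$, the best and second-best utilities differ by at most $y$ with probability at most $My$.

**Assumption 2.** $F$ has compact support.

**Assumption 3.** Every $p_i$ is positive.

We replace these by two properties of almost every instance. Define the convex function

$$a_i(v)=\sup_{\theta\in\Theta}\frac{\theta\cdot v-\max_{j\ne i}\theta\cdot u_j}{|\theta|},\qquad v\in\mathbb R^m.$$

It is jointly continuous in $v$ and the other arms. Arm $i$ is *popular* if $a_i(u_i)>0$, which is equivalent to $p_i>0$. It is *dominated* if $a_i(u_i)<0$. The instance is *separated* if every arm is popular or dominated and the best arm is almost surely unique. Assumptions 1 and 3 imply that $u$ is separated with no dominated arm.

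The optimal welfare $V(u)=E\max_i\theta\cdot u_i$ is finite and convex. The instance is *smooth* if, for some symmetric positive semidefinite matrix $H$,

$$V(u+h)=V(u)+\nabla V(u)\cdot h+\tfrac12h^\top Hh+o(|h|^2).$$

With $H_{ii}$ the diagonal block of $H$ for arm $i$, define

$$\Gamma(u)=\frac{\sigma^2}{2}\sum_{i\text{ popular}}\frac{\operatorname{tr}H_{ii}}{p_i}.$$

For example, if $N=2$ and $F$ is uniform on the unit circle, then $V(u)=|u_1-u_2|/\pi$ and $\Gamma=2\sigma^2/(\pi|u_1-u_2|)$.

Let $\Theta_i(\varepsilon)=\{\theta\in\Theta:g_j(\theta)>2\varepsilon|\theta|\text{ for all }j\ne i\}$. Its probability increases to $p_i$ as $\varepsilon\downarrow0$. For a separated instance, fix $\varepsilon>0$ such that

$$F(\Theta_i(\varepsilon))\ge p_i/2\ \text{ for popular }i,\qquad 4\varepsilon\le|a_j(u_j)|\ \text{ for dominated }j,\tag{3}$$

and set $\lambda_0(u)=64\sigma^2\varepsilon^{-1/2}\big(2+(1+D)/\varepsilon\big)^{3/2}$.

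### 3.3 General Results

Below, $K$ denotes constants that may depend on $u,F,\sigma,\lambda$, but not on $\tau$ or $T$. The condition $\lambda(\infty)>\lambda_0(u)$ holds automatically when $\lambda$ is unbounded, so the policy then needs no information about $u$.

**Theorem 1.** *Algorithm 1 has the following payment guarantees.*

*(a) For every instance, every $T$ and every sample path,*

$$C(T)\le2N\int_\tau^TQ(1/t)\,\lambda\big(\log(t/\tau)\big)\,\frac{dt}{t}.$$

*(b) If $u$ is separated and $\lambda(\infty)>\lambda_0(u)$, then the total amount ever paid for popular arms has finite expectation.*

**Theorem 2.** *Let $u$ be separated and $\lambda(\infty)>\lambda_0(u)$. Let $C_d(T)$ be the part of $C(T)$ paid for dominated arms, which is zero under Assumption 3.*

*(a) If $u$ is smooth, or if Assumptions 1 and 2 hold, then*

$$ER(T)\le K(\tau+\log T)+2EC_d(T).$$

*(b) If $u$ is smooth, then for fixed $\tau$,*

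$$ER(T)\le(\Gamma(u)+o(1))\log T+2EC_d(T).$$

We need five lemmas. The first two concern only the instance.

**Lemma 1.** *Almost every instance is separated and smooth.*

*Proof.* For fixed $\theta\ne0$, the instances at which two arms tie form a null set. By Fubini's theorem, the best arm is almost surely unique at almost every $u$.

Fix all arms but $i$. For any $v$ and $r>0$, a nearly maximizing $\theta$ gives $a_i(v+r\theta/|\theta|)\ge a_i(v)+r/2$. Hence $\{a_i=0\}$ lies in the boundary of the convex set $\{a_i\le0\}$, and so it is null. Apply Fubini's theorem again.

Smoothness follows from Alexandrov's theorem: a finite convex function on Euclidean space has a second-order expansion at almost every point [15, Section 6.4]. ∎

For $e\in\mathbb R^{Nm}$, define the loss from acting on the estimates $u+e$ by

$$\ell(e)=E\max\{g_j(\theta):j\text{ maximizes }\theta\cdot(u_j+e_j)\}\le D\,E|\theta|.$$

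**Lemma 2.** *If $u$ is smooth, then for each $\eta>0$ there is $K_\eta$ such that*

$$\ell(e)\le\tfrac12e^\top He+\eta|e|^2+K_\eta|e|^4\quad\text{for all }e.$$

*If $u$ is smooth, or if Assumptions 1 and 2 hold, then $\ell(e)\le K|e|^2$.*

*Proof.* For $x>0$ we have $xu_j=(1+x)(u_j+e_j)-(u_j+(1+x)e_j)$. Apply this to a maximizing arm $j$, take the inner product with $\theta$, and average. For fixed $x$, as $e\to0$,

$$\ell(e)\le V(u)-\frac{(1+x)V(u+e)-V(u+(1+x)e)}{x}=\frac{1+x}{2}e^\top He+o(|e|^2).$$

Taking $x$ small proves both bounds near $e=0$. Boundedness of $\ell$ extends them to all $e$.

Under Assumptions 1 and 2, let $y=2|e|\sup_\Theta|\theta|$. A mistake costs at most $y$ and requires the top two utilities to be within $y$. Thus $\ell(e)\le My^2$. ∎

In the next three lemmas, $u$ is separated and $\lambda(\infty)>\lambda_0(u)$. Call step $t$ *good* if $|e_{i,t}|\le\varepsilon$ for all $i$, and *bad* otherwise. At a good step,

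$$|g_{i,t}(\theta)-g_i(\theta)|\le2\varepsilon|\theta|\quad\text{for all }i\text{ and }\theta.\tag{4}$$

The *$n$-th spell* of arm $i$ is the set of steps with $n_{i,t}=n$. It ends when the arm is pulled.

**Lemma 3.** *The total number $X$ of bad steps satisfies $EX\le K\tau$.*

*Proof.* Condition on the tables. Charge each bad step to the pair $(i,n_{i,t})$, where $i$ is an arm with the largest error. Fix $(i,n)$ with $x=|e_i(n)|>\varepsilon$, and let $k\ge0$ be the least integer with $4^k\ge D+2x$. At any step charged to $(i,n)$ we have $g_{i,t}(\theta)\le4^k|\theta|$.

Fewer than $w_{n,k}$ steps of the spell have idle time below $w_{n,k}$. At any later charged step, arm $i$ is pulled if $I_t=i$ and $|\theta_t|\le Q(1/w_{n,k})$. This has conditional probability at least $1/(Nw_{n,k})$. The expected number of steps charged to $(i,n)$ is therefore at most $(N+1)w_{n,k}$.

Since $x>\varepsilon$, we have $8^k\le8(1+D+2x)^{3/2}\le\lambda_0\sqrt\varepsilon\,x^{3/2}/(8\sigma^2)$. Hence

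$$EX\le N(N+1)\tau\sum_{n\ge1}E\left[\exp\left(\frac{\lambda_0s_n\sqrt\varepsilon\,|e_1(n)|^{3/2}}{8\sigma^2}\right)\mathbf 1\{|e_1(n)|>\varepsilon\}\right].$$

Each term is finite, because $e_1(n)$ is Gaussian and $3/2<2$. For all large $n$ we have $\lambda_0s_n\le n$. Writing $Z=\sqrt n\,e_1(n)/\sigma$, which is standard Gaussian, the $n$-th term is then at most

$$E\big[e^{|Z|^2/8}\mathbf 1\{|Z|>\varepsilon\sqrt n/\sigma\}\big]\le e^{-n\varepsilon^2/(8\sigma^2)}Ee^{|Z|^2/4}=2^{m/2}e^{-n\varepsilon^2/(8\sigma^2)}.$$

So the series converges. ∎

**Lemma 4.** *Let $Y$ count the pairs $(i,t)$ such that arm $i$ is popular and is due at step $t$. Then $EY\le K\tau$.*

*Proof.* Fix a popular arm $i$. At a good step it is pulled whenever $I_t=i$ and $\theta_t\in\Theta_i(\varepsilon)$, by (4). This has conditional probability at least $\pi_i=p_i/(2N)$.

The arm can become due in its $n$-th spell in only two ways. Either the spell contains a bad step, or its first $\lceil w_{n,0}\rceil-1\ge e^{s_n}$ steps are good and pass without a pull of $i$. The expected number of spells in which it becomes due is thus at most

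$$EX+\sum_n(1-\pi_i)^{\exp(s_n)}\le K\tau,$$

where the series converges by (2). Once the arm is due, the rest of the spell contains at most $1/\pi_i$ good steps in expectation. The bad steps add at most $X$ in total. Sum over $i$. ∎

Call a step *regular* if it is good and no popular arm is due. At most $X+Y$ steps are irregular. Let $\tilde e_t\in\mathbb R^{Nm}$ have blocks $e_{i,t}$ for popular arms and $0$ for dominated arms. At a regular step one of two cases occurs.

- **A dominated arm $j$ is pulled.** By (1), (3) and (4), the payment is at least $g_j(\theta_t)/2>0$. The regret is thus at most twice the payment. The arm must also be due, so its count $n$ satisfies $s_n\le\log t$. By (2), this case occurs at most $K(1+\log^2t)$ times by step $t$.

- **A popular arm is pulled.** It carries no payment, so it maximizes $\theta_t\cdot u_{j,t}$. Its estimated utility is at least $\max_j\theta_t\cdot u_j-\varepsilon|\theta_t|$, which by (3) exceeds the true utility of every dominated arm. Hence it also maximizes $\theta_t\cdot(u_j+\tilde e_{j,t})$.

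**Lemma 5.** *Let $G_t$ be the event that $n_{i,t}\ge p_it/4$ for all popular $i$. Then $\sum_tP(G_t^c)\le K\tau$. Moreover, $n_{i,t}/t\to p_i$ almost surely for each popular $i$.*

*Proof.* In the second case above, an agent in $\Theta_i(\varepsilon)$ pulls arm $i$. Therefore

$$n_{i,t}\ge\#\{s<t:\theta_s\in\Theta_i(\varepsilon)\}-X-Y-K(1+\log^2t).$$

For $t$ beyond a constant, $n_{i,t}<p_it/4$ requires that the binomial count be below $3p_it/8$ or that $X+Y>p_it/16$. The first event has exponentially small probability by (3) and Hoeffding's inequality. The probabilities of the second sum to at most $16E(X+Y)/p_i$. This proves the first claim.

The displayed inequality also shows that popular arms are pulled infinitely often, so $\tilde e_t\to0$ almost surely. For any $\varepsilon'>0$, it follows that eventually an agent in $\Theta_i(\varepsilon')$ pulls $i$ whenever the second case occurs. Thus $\liminf n_{i,t}/t\ge F(\Theta_i(\varepsilon'))$. Let $\varepsilon'\downarrow0$ and use $\sum_ip_i=1$. ∎

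We can now prove the two theorems.

*Proof of Theorem 1.* (a) The function $f(x)=Q(e^{-x}/\tau)\mathbf 1\{\tau e^x\le T\}$ is nonincreasing. Each spell of an arm contains at most one payment for that arm, and idle times up to step $T$ are at most $T$. So

$$C(T)\le N\sum_{k\ge0}4^k\sum_{n\ge1}f(8^ks_n).$$

Since $\lambda$ is nondecreasing and integrates to $1$ over $[s_{n-1},s_n]$,

$$\sum_{n\ge1}f(8^ks_n)\le\int_0^\infty f(8^kx)\lambda(x)\,dx\le8^{-k}\int_0^\infty f(x)\lambda(x)\,dx.$$

Sum over $k$ and substitute $t=\tau e^x$.

(b) Suppose the $n$-th spell of a popular arm ends with the payment $4^kQ(1/w_{n,k})$. The number $y\ge1$ of steps of that spell at which the arm is due satisfies $y\ge w_{n,k}-w_{n,0}\ge(8^k-1)s_1$. The payment is therefore at most $(1+1/s_1)Q(1/2)\,y$. These payments total at most $KY$, and Lemma 4 applies. ∎

*Proof of Theorem 2.* Regularity of step $t$, the event $G_t$ and the vector $\tilde e_t$ are all determined before $\theta_t$ is drawn. The conditional expected regret of any step is at most $DE|\theta|$. The two cases above and Lemmas 3–5 give

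$$ER(T)\le K\tau+2EC_d(T)+\sum_{t\le T}E[\ell(\tilde e_t)\mathbf 1_{G_t}].\tag{5}$$

The averages $e_i(n)$ form a reverse martingale. Doob's inequality gives $E\sup_{n\ge n_0}|e_i(n)|^4\le K/n_0^2$, and hence

$$E[|\tilde e_t|^4\mathbf 1_{G_t}]\le K/t^2.\tag{6}$$

By Lemma 2 and the Cauchy–Schwarz inequality, the $t$-th summand in (5) is at most $K/t$. This proves (a).

For (b), we use Anscombe's argument [16]. Let $\xi_t$ have blocks $e_i(\lceil p_it\rceil)$ for popular arms and $0$ otherwise. Since $n_{i,t}/t\to p_i$, Kolmogorov's maximal inequality shows that the noise sums of table $i$ at indices $n_{i,t}$ and $\lceil p_it\rceil$ differ by $o(\sqrt t)$ in probability. Thus $\sqrt t\,(\tilde e_t\mathbf 1_{G_t}-\xi_t)\to0$ in probability. This sequence is bounded in $L^4$ by (6), so it also converges in $L^2$. Consequently

$$\lim_t\tfrac t2E[\tilde e_t^\top H\tilde e_t\mathbf 1_{G_t}]=\lim_t\tfrac t2E[\xi_t^\top H\xi_t]=\Gamma(u).$$

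Lemma 2 and (6), with $\eta\downarrow0$, bound the $t$-th summand in (5) by $(\Gamma(u)+o(1))/t$. ∎

**Corollary 1.** *Let $B(\cdot)$ be positive and nondecreasing, and suppose $\Psi(\infty)<\infty$ or $B(T)/\Psi(T)\to\infty$. Then Algorithm 1, with parameters that do not depend on $u$, respects $B$ and has the following properties.*

1. *At every instance satisfying Assumptions 1–3, $EC(\infty)<\infty$ and $ER(T)=O(\log T)$.*
2. *At almost every instance, $ER(T)=O(\log T\log\log T)$.*
3. *At almost every instance satisfying Assumption 3, $ER(T)\le(\Gamma(u)+o(1))\log T$. If $0\in\operatorname{supp}F$, this holds at almost every instance.*

*Proof.* Take $\tau=2$. A convergent integral of a nonnegative function stays convergent when multiplied by a function that increases to infinity slowly enough. So if $\Psi(\infty)<\infty$, we can choose an unbounded $\lambda$ and scale it until the bound in Theorem 1(a) is at most $B(1)$ for all $T$.

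Otherwise take

$$\lambda(x)=\min\left\{\log(e+x),\ \inf_{T\ge\max(3,2e^x)}\frac{B(T)}{2N\Psi(T)}\right\}.$$

This function is positive, nondecreasing and unbounded. Theorem 1(a) gives $C(T)\le2N\lambda(\log(T/2))\Psi(T)$, which is at most $B(T)$ and is $O(\log T\log\log T)$. If $0\in\operatorname{supp}F$, then $\Psi(T)=o(\log T)$. In that case first replace $B(T)$ by $\min\{B(T),\sqrt{\Psi(T)\log T}\}$, so that $C(T)=o(\log T)$.

The claims now follow from Lemma 1 and Theorems 1 and 2. ∎

### 3.4 Practical Issues

The policy needs only a rough upper bound on $Q$. Suppose it uses a positive nondecreasing function $\bar Q$ instead, where $Q\le\kappa\bar Q$ on $(0,1/2]$ for some unknown $\kappa\ge1$. Theorem 1(a) then holds with $\bar Q$. In Lemma 3 we choose $k$ with $4^k\ge\kappa(D+2x)$, which multiplies $\lambda_0$ by $\kappa^{3/2}$. The other arguments are unchanged.

In particular, for any $B>0$ take

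$$\bar Q(q)=\frac1{\log^2(1/q)},\qquad\tau=e,\qquad\lambda(x)=\frac{B\sqrt{1+x}}{4N}.$$

This policy depends only on $N$ and $B$, and it never pays more than $B$ in total. Suppose that $P(|\theta|\le x)\ge x^b$ for some $b>0$ and all small $x$. Then its regret is at most $(\Gamma(u)+o(1))\log T$ at almost every instance.

## 4 Lower Bounds

### 4.1 The Budget

We say that arm $i$ *can be buried* if $a_i(z)<0$ for some $z$. An arm whose estimate sits near such a point attracts no unpaid agent while the other estimates are accurate.

If preferences are nonnegative, every arm can be buried: take $z=u_j-(1,\dots,1)$ for any $j\ne i$. If $N\ge m+2$, the same is true at almost every instance: take $z$ in the interior of the convex hull of the other arms.

The next theorem holds even if the principal knows $u$ and sees $\theta_t$ before setting payments.

**Theorem 3.** *Let arm $i$ be popular at $u$, and let $a_i(z)\le-2\gamma<0$. There is a constant $K\ge2$, depending only on $u,F,\sigma,z,\gamma$, with the following property. Suppose $\rho\ge1$, and a policy satisfies $C(T)\le B$ almost surely and $ER(t)\le\sqrt{\rho t}$ for all $\rho\le t\le T$. Then*

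$$B\ge\frac{\gamma\sigma^2}{5|z-u_i|^2}\,\Psi(K\rho,T).$$

*The regret hypothesis holds in particular when $ER(T)\le\rho$.*

*Proof.* Put $A=|z-u_i|^2/\sigma^2$. Since $a_i$ is $1$-Lipschitz and $a_i(u_i)>0$, we have $|z-u_i|\ge2\gamma$. Let $P^*$ be the law of the process under the same policy when $u_i$ is replaced by $z$.

*Burying the arm.* Let $\mathcal A$ be the event that every running average of every table is within $\gamma/2$ of its mean under $P^*$. Then $\alpha=P^*(\mathcal A)>0$. Indeed, by the strong law there is $n_0$ such that, with positive probability, the sum of $n$ noise terms has norm at most $\gamma(n+n_0)/4$ for all $n$. Require this of the entries after the first $n_0$ in each table, and require each of the first $n_0$ noise terms to have norm at most $\gamma/4$.

On $\mathcal A$ we have $g_{i,t}(\theta)\ge\gamma|\theta|$ for all $t$ and $\theta\in\Theta$. By (1), every pull of arm $i$ then costs at least $\gamma|\theta_t|$.

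*Low regret forces early pulls.* Choose $\delta>0$ such that $U=\{\theta:g_j(\theta)\ge\delta\text{ for all }j\ne i\}$ has probability $\beta>0$, where the gaps are those of $u$. For a large constant $J\ge2$, set

$$t_n=\lceil J\rho e^{4An}\rceil,\qquad x_n=J^2\rho e^{5An}.$$

We take $J$ large enough that $n\le\beta t_n/4$ for all $n$. Let $\mathcal E_n$ be the event that, during the first $t_n$ steps, arm $i$ is pulled fewer than $n$ times and at least $\beta t_n/2$ agents lie in $U$. On $\mathcal E_n$, the regret under $u$ is at least $\delta\beta t_n/4$. If $t_n\le T$, Markov's inequality gives

$$P(\mathcal E_n)\le\frac{4e^{-2An}}{\delta\beta\sqrt J}.$$

The event $\mathcal E_n$ depends on table $i$ only through its first $n$ entries. If their average $\bar x$ is within $\gamma/2$ of $z$, their likelihood ratio satisfies

$$\frac{dP^*}{dP}=\exp\left(\frac{n(|\bar x-u_i|^2-|\bar x-z|^2)}{2\sigma^2}\right)\le e^{An}.$$

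Hence $P^*(\mathcal A\cap\mathcal E_n)\le4e^{-An}/(\delta\beta\sqrt J)$. By Chebyshev's inequality, the probability that fewer than $\beta t_n/2$ of the first $t_n$ agents lie in $U$ is at most $4/(\beta t_n)\le4e^{-An}/(\beta J)$.

*Early pulls are expensive.* Since $P(|\theta|<Q(q))\le q$,

$$P^*\Big(\min_{t\le t_n}|\theta_t|<Q(1/x_n)\Big)\le t_n/x_n\le2e^{-An}/J.$$

Choose $J$ so that these last three bounds, summed over $n\ge1$, total less than $\alpha$. Let $n^*$ be the number of $n\ge1$ with $t_n\le T$. With positive $P^*$-probability, for every $n\le n^*$ the $n$-th pull of arm $i$ occurs by step $t_n$ and costs at least $\gamma Q(1/x_n)$.

The laws of the first $T$ steps under $P$ and $P^*$ are equivalent, so $C(T)\le B$ also holds $P^*$-almost surely. Therefore

$$B\ge\gamma\sum_{n\le n^*}Q(1/x_n)\ge\frac{\gamma}{5A}\Psi(x_1,x_{n^*+1}).$$

Finally, $x_{n^*+1}\ge t_{n^*+1}>T$. Take $K=J^2e^{5A}$. ∎

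Let $B^*(\rho,T)$ be the infimum of the budgets $B$ for which some policy has $C(T)\le B$ on every sample path and $ER(T)\le\rho$ at $u$.

**Corollary 2.** *Suppose that $u$ is separated and smooth, or that Assumptions 1–3 hold. Suppose also that some popular arm can be buried. Then there is $K$ such that, for all $T\ge8$ and $\rho\ge K\log T$,*

$$K^{-1}\Psi(K\rho,T)\le B^*(\rho,T)\le K\,\Psi(\rho/K,T).$$

*Proof.* The lower bound is Theorem 3. For the upper bound, use a constant $\lambda>\lambda_0(u)$. Theorem 1 gives

$$C(T)\le2N\lambda\Psi(\tau,T)\le2N\lambda Q(1/2)\log T.$$

Theorem 2(a) then gives $ER(T)\le K_1(\tau+\log T)$. Take $K\ge\max(2K_1,2N\lambda)$ and $\tau=\rho/K\ge2$. ∎

The table in Section 1 follows by substituting $Q(1/t)\asymp1$, $Q(1/t)=(1+\log t)^{-1/b}$ and $Q(1/t)\asymp t^{-1/m}$.

**Corollary 3.** *Suppose preferences are nonnegative or $N\ge m+2$. If $\Psi(\infty)=\infty$ and $\liminf B(T)/\Psi(T)<\infty$, then there is a nonempty open set of instances at which no policy respecting $B$ has regret $O(\sqrt T)$.*

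*Proof.* Choose $u_2,\dots,u_N$ and $z_0$ with $a_1(z_0)<0$. The function $a_1$ is continuous and unbounded above, so $a_1(z_1)=0$ for some $z_1$. For $0<x\le1$, put

$$z=z_1+x(z_0-z_1),\qquad u_1=z_1-x(z_0-z_1).$$

Convexity gives $a_1(z)\le xa_1(z_0)$ and $a_1(u_1)\ge-a_1(z)>0$. Theorem 3 applies with $\gamma=x|a_1(z_0)|/4$, and its coefficient is proportional to $1/x$. Choose $x$ so that this coefficient exceeds $\liminf B(T)/\Psi(T)$. By continuity, the hypotheses and this strict inequality persist near $u$.

If $ER(t)=O(\sqrt t)$ at such an instance, Theorem 3 applies for all $T$ with one fixed $\rho$. Since $\Psi(K\rho,T)/\Psi(T)\to1$, we obtain a contradiction. ∎

### 4.2 The Regret Constant

**Theorem 4.** *Fix any policy that does not depend on $u$ or on the horizon. It may observe $\theta_t$ and choose $A_t$ directly. Then at almost every instance,*

$$\liminf_{T\to\infty}\frac{ER(T)}{\log T}\ge\Gamma(u).$$

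The following lemma turns bounds on local averages into bounds at almost every point.

**Lemma 6.** *Let $\phi_t:\mathbb R^d\to[0,J]$ be $O(\sqrt t)$-Lipschitz. Fix $L>0$, and define $S_t\phi(u)=E\phi(u+h/\sqrt t)$ with $h\sim\mathcal N(0,LI_d)$. Then for almost every $u$,*

$$\sum_{t\le T}\frac{\phi_t(u)-S_t\phi_t(u)}{t}=o(\log T).$$

*Proof.* Put $f_t=\phi_t-S_t\phi_t$ and $\chi(u)=e^{-|u|}$. The operator $S_t$ is symmetric, so for $s\le t$,

$$\left|\int\chi f_sf_t\right|=\left|\int\big(\chi f_s-S_t(\chi f_s)\big)\phi_t\right|\le J\sqrt{Ld/t}\int|\nabla(\chi f_s)|=O(\sqrt{s/t}).$$

Thus $M_T=\sum_{t\le T}f_t/t$ satisfies $\int\chi M_T^2=O(\log T)$. For $T_k=\lceil e^{k^2}\rceil$ we get $\sum_k\int\chi\,(M_{T_k}/k^2)^2<\infty$, so $M_{T_k}=o(k^2)$ almost everywhere. Between $T_k$ and $T_{k+1}$, the sum $M_T$ changes by only $O(k)$. ∎

*Proof of Theorem 4.* Include the policy's random seed in the history. Given the history before step $t$, the policy is a map $\theta\mapsto A_t(\theta)$. The regret of this map at an instance $v$ is

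$$\mathcal L_t(v)=V(v)-\int\theta\cdot v_{A_t(\theta)}\,dF(\theta).$$

This is $V$ minus a linear function, and it is nonnegative for all $v$.

*Truncation.* Fix positive integers $J,L$ and positive rationals $y_1,\dots,y_N$. For a function $f\ge0$, let

$$f^J(h)=\min\Big\{J,\ \inf_{h'}\big(f(h')+J|h-h'|\big)\Big\}.$$

Then $0\le f^J\le f$, the function $f^J$ is $J$-Lipschitz, and only points with $|h-h'|\le1$ matter in the infimum.

Let $\mathcal O_t$ be the event that $n_{i,t}>y_it$ for some $i$. Define $W_t(v)=J$ on $\mathcal O_t$. Off $\mathcal O_t$, define $W_t(v)=f^J(\sqrt t\,v)$, where $f(h)=t\mathcal L_t(h/\sqrt t)$. Put $\phi_t(v)=E_vW_t(v)$, so that

$$\phi_t(u)\le tE_u\mathcal L_t(u)+JP_u(\mathcal O_t).\tag{7}$$

The history uses at most $t$ entries of each table. By Pinsker's inequality, its laws under $v$ and $v'$ differ in total variation by at most $\sqrt t\,|v-v'|/(2\sigma)$. Hence $\phi_t$ is $O(\sqrt t)$-Lipschitz.

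*A local bound.* Let $u$ be smooth, and put $\psi(h)=\frac12h^\top Hh$. Let $Z$ be a centered Gaussian vector with independent coordinates, of variance $(1/L+y_i/\sigma^2)^{-1}$ in block $i$. We claim that

$$\liminf_tS_t\phi_t(u)\ge E\psi^J(Z).\tag{8}$$

The function $h\mapsto t\mathcal L_t(u+h/\sqrt t)$ has the form $\psi_t+\alpha\ge0$. Here $\alpha$ is affine, and

$$\psi_t(h)=t\big[V(u+h/\sqrt t)-V(u)-\nabla V(u)\cdot h/\sqrt t\big]$$

converges to $\psi$ locally uniformly. We first show that for each $r>0$,

$$\liminf_t\ \inf_{\alpha,\,|b|\le r}E(\psi_t+\alpha)^J(b+Z)\ge E\psi^J(Z),\tag{9}$$

where $\alpha$ ranges over the affine functions with $\psi_t+\alpha\ge0$.

Take a sequence attaining the lower limit, along which $b$ converges. Suppose the coefficients of $\alpha$ are unbounded. After normalization, a subsequence converges to a nonzero affine function that is nonnegative everywhere, hence to a positive constant. Then $\psi_t+\alpha\to\infty$ locally uniformly, and the expectation tends to $J$.

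Otherwise a subsequence of $\psi_t+\alpha$ converges locally uniformly to a nonnegative quadratic with Hessian $H$. Such a quadratic is at least $\psi(\cdot-h_0)$, where $h_0$ is a minimizer. Anderson's inequality [17] states that $Ef(c+Z)\ge Ef(Z)$ for every $c$ whenever $Z$ is centered Gaussian and $f\ge0$ has convex symmetric sublevel sets. It applies to $f=\psi^J$, and bounded convergence gives (9).

Now draw the instance as $v=u+h/\sqrt t$ with $h\sim\mathcal N(0,LI)$, so that $S_t\phi_t(u)=EW_t(v)$. Given the history, $h$ is Gaussian with independent coordinates, of variance $(1/L+n_{i,t}/(t\sigma^2))^{-1}$ in block $i$. Off $\mathcal O_t$, these variances are at least those of $Z$. There we may represent $h$ as $b+Z$, with $Z$ independent of $b$ and the history, and

$$E[|b|^2\mathbf 1_{\mathcal O_t^c}]\le E|h|^2=LNm.$$

On $\mathcal O_t$ we have $W_t=J\ge E\psi^J(Z)$. Markov's inequality and (9) therefore give

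$$\liminf_tS_t\phi_t(u)\ge(1-LNm/r^2)\,E\psi^J(Z).$$

Letting $r\to\infty$ proves (8).

*Conclusion.* By (8) and Lemmas 1 and 6, almost every $u$ is separated and smooth and satisfies, for all of the countably many choices of $(J,L,y)$,

$$\liminf_T\frac1{\log T}\sum_{t\le T}\frac{\phi_t(u)}t\ge E\psi^J(Z).\tag{10}$$

Fix such a $u$ and choose $y_i>p_i$ for all $i$. Let $T$ run along a sequence attaining $\liminf ER(T)/\log T$, which we may assume is finite. Then $ER(t)/t\to0$ uniformly over $\log^2T\le t\le T$.

For any $\delta>0$, the expected fraction of the first $t$ agents who miss their best arm is at most

$$P(\text{the top two utilities are within }\delta)+\frac{ER(t)}{\delta t}.$$

The best arm is almost surely unique, so this expected fraction tends to zero uniformly over the same range. By the law of large numbers, so does $P_u(\mathcal O_t)$. Hence $\sum_{t\le T}P_u(\mathcal O_t)/t=o(\log T)$ along the sequence.

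Combining (7) and (10) gives $\liminf ER(T)/\log T\ge E\psi^J(Z)$. As $J\to\infty$, the right side increases to

$$\frac12\sum_i\frac{\operatorname{tr}H_{ii}}{1/L+y_i/\sigma^2}.$$

Discard the nonnegative terms of the dominated arms, then let $L\to\infty$ and $y_i\downarrow p_i$. ∎

## 5 Conclusion

When a popular arm can be buried, the hard budget needed for regret $\rho$ is determined, up to constants, by $\int_\rho^TQ(1/t)\,dt/t$. When this integral converges at infinity, an arbitrarily small budget achieves the optimal regret $(\Gamma+o(1))\log T$ at almost every instance. The policy that does so uses only review counts and idle times.

The constants in the frontier depend on the instance, and we have not optimized their dependence on $N$, $m$ or $p$. We also do not claim the optimal leading regret constant when some arm is dominated and $|\theta|$ is bounded away from zero.
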